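# What a Bit of Coordination Buys in Coded Caching with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ users each cache a fixed fraction $m$ of a library of $N\ge K$ files, without coding. The optimal coding gain is $Km+o(1)$ for independent, identically distributed caches and $Km+1-o(1)$ for coordinated caches. Chen, Shanmugam and Dimakis introduced an intermediate model, in which the server steers each joining user with a short message. We determine how much of the missing unit of gain such steering can recover. Our results hold as $K\to\infty$, for anonymous users, vanishing failure probability, arbitrary delivery and unrestricted file size.

If users arrive and depart, and each offers $d>1$ independent random caches on average, the optimal gain is $Km+1-1/d+o(1)$. An average of $B$ control bits per join gives at most $Km+1-2^{-B}+o(1)$, and for integer $B\ge1$ this is attained with $B+2$ bits. With fixed-length messages, recovering a fixed fraction $\alpha\in(0,1)$ of the unit takes $\Theta(\log\log\log K)$ bits. Thus two choices on average recover half of the unit, while exactly two choices recover none of it. When all users arrive together and hear one broadcast, we find the exact asymptotic number of bits per user for every $\alpha\in(0,1]$. At $\alpha=1$ it is $\log_2e$.

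## I. Introduction

Coded caching lets a single broadcast transmission serve many users with different demands, provided that their caches overlap in the right way [1]. The best overlaps are designed centrally. In a network whose users come and go, it is easier to let each user fill its cache at random [2].

Under uncoded placement both extremes are understood [3], [4]. For a fixed cache fraction $m$ and $N\ge K$, their coding gains differ by $1+o(1)$, so their rates differ by $\Theta(1/K)$. This unit is everything that coordination can add to the optimal gain.

Some schemes lie between the extremes. Jin et al. [5] hand out the caches of a centralized scheme, either at random or in sequence. Chen, Shanmugam and Dimakis [6] let a joining user draw two such caches and keep the less used one, at a cost of $O(\log K)$ control bits. They call a scheme *Type B* if a newcomer's cache may depend on the system while all other caches stay unchanged. They list the number of control bits as a quantity to be minimized, but give no lower bound on it. We ask: *what is the largest gain that a given amount of coordination can buy?*

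The cost of giving users distinct slots is well studied. In the static case it is the cost of perfect hashing [7], [8]. In the dynamic case it is the size of a tiny pointer [9]. Those lower bounds do not answer our question, because a caching protocol need not use slots. It may build its gain from weak correlations among many different caches, or give a fresh random cache to a user who fits nowhere else. We show that, asymptotically, these options do not beat hashing into a centralized scheme.

**Our Contributions:** Under the assumptions of Section II, we prove the following.

1. With $d>1$ independent choices per join on average, the optimal gain is $Km+1-1/d+o(1)$. With $B$ bits on average, the gain is at most $Km+1-2^{-B}+o(1)$, which is tight up to two bits for integer $B\ge1$ (Theorem IV.1).
2. With fixed-length messages, gain $Km+\alpha$ for fixed $\alpha\in(0,1)$ takes $\Theta(\log\log\log K)$ bits (Theorem IV.2).
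3. With simultaneous arrivals and one broadcast, gain $Km+\alpha-o(1)$ costs $\int_0^1-\log_2(1-\alpha s)\,ds$ bits per user, with a strong converse (Theorem IV.3).

The protocols are standard hashing schemes, and the new results are the converses. To our knowledge they are the first bounds on the gain as a function of the coordination budget.

We do not treat coded placement. In the related model with offline users, Tuninetti shows that uncoded placement incurs a penalty and gives coded placements that avoid it [10], [11].

## II. Problem Setting

### A. Coded caching problem

The library has $N\ge K$ files of $F$ packets each, and $\Omega$ is the set of all $NF$ packets. Fix a rational $m=M/N\in(0,1)$ and put $p=1-m$. A *cache* is a subset of $\Omega$ of size $MF$. The file size $F$ may depend on $K$ in any way.

The server knows the caches and may use any zero-error delivery code. If $R$ is the worst-case rate for $K$ given caches, their *gain* is $g=Kp/R$.

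Implicit constants depend only on $m$, and also on $\alpha$ when $\alpha$ is declared fixed. Information quantities are in nats, $h$ is the binary entropy function, and $\log$ has base 2. We write $\mathbb E_\omega$ for the average over a uniform packet $\omega\in\Omega$.

### B. Four types of coordination

Users are *anonymous*. They have i.i.d. seeds, which the server learns for free. A user's cache is a fixed function of its seed, of public randomness, and of the server's message to it. In particular, a user is not told its position in the arrival order, since that would be free coordination. A cache never changes once it is assigned.

1. *$d$ choices on average.* The seed lists i.i.d. caches from a distribution $\pi$. The server inspects them in order, stops, and assigns one that it has inspected. Each join inspects at most $d$ caches in expectation.
2. *$B$ bits on average.* Messages come from a prefix-free set, and each join has expected message length at most $B$.
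3. *$B$ bits of fixed length.* The seed specifies $2^B$ caches, with any joint distribution, and the server picks one. The placement rule of [6] is of this type with $B=1$.
4. *One broadcast.* All $K$ users arrive together and hear the same fixed-length message.

In the first three types, users arrive one at a time and may depart. The schedule is fixed in advance but is unknown to the server. It has at most $K+K^2$ joins and at most $K$ users present at once. Every join uses a fresh seed.

### C. Objective

A protocol *achieves gain $g$ with error $\varepsilon$* if, for every schedule and every time at which $K$ users are present, their gain is at least $g$ with probability at least $1-\varepsilon$. We seek the largest $g$ for a given budget.

## III. Preliminary

For a sequence of caches $x_1,x_2,\dots$, let
$$A_j=\Omega\setminus(x_1\cup\dots\cup x_j),\qquad a_j=|A_j|/|\Omega|,\qquad a_0=1.$$

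**Lemma III.1 ([3], [4]).** *For any ordering of $K$ caches with worst-case rate $R$, we have $\sum_{j=0}^Ka_j\le R+1$.*

The cited bound says that, for distinct demands, the transmission length is at least the sum over $j$ of the number of packets of the $j$th user's file that lie in $A_j$. The lemma is its average over all distinct demands.

**Lemma III.2 ([1]).** *For suitable $F$ there are $K'$ caches such that any $K\le K'$ of them have gain at least $Km+K/K'-O(1/K)$.*

Indeed, the scheme of [1] has rate $(K'-t)/(t+1)$ at cache fraction $t/K'$. Memory sharing between the integers adjacent to $K'm$ gives rate $K'p/(K'm+1)+O(K'^{-2})$. Absent users receive dummy demands.

**Lemma III.3 ([9, Theorem 1]).** *Fix $\alpha'<1$. Under an oblivious sequence of insertions and deletions, up to $\alpha'n$ keys can be kept in distinct slots of an array of size $n$, without ever being moved. A key's slot is determined by the key, shared random bits, and a pointer of $O(\log\log\log n)$ bits. Each insertion fails with probability $1/\mathrm{poly}(n)$, for a polynomial of our choice.*

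## IV. The Tradeoff Between Coordination and Gain

### A. Optimal protocols

Following [5], [6], we regard the $K'$ caches of Lemma III.2 as slots. The protocols below keep the users in distinct slots.

**Sequential placement.** A joining user draws uniform slots until it finds a free one.

**Broadcast placement.** Each seed assigns an independent uniform slot to every possible message. The server broadcasts a message under which no two users collide.

**Theorem IV.1.** *Consider a protocol with $d$ choices on average, or with $B$ bits on average, in which case put $d=2^B$. If it achieves gain $g$ with error $\varepsilon\le1/2$, then*
$$g\le Km+1-\frac1d+O\big(K^{-1/12}+h(\varepsilon)\big),$$
*uniformly in $d$. For every $d>1$, sequential placement achieves gain $Km+1-1/d-O(1/K)$ with error zero and $d$ choices on average. If $d=2^B$ for an integer $B\ge1$, it can be run with $B+2$ bits on average.*

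In particular, reaching gain $Km+1-K^{-c}$ with error $K^{-c}$, for a fixed $c>0$, requires $\Omega(\log K)$ bits on average.

**Theorem IV.2.** *Fix $\alpha\in(0,1)$. Suppose that $K$ users arrive one at a time and that messages have fixed length $B$, where $2^B\le\frac12\log\ln K$. Then their gain is at least $Km+\alpha$ with probability $o(1)$. On the other hand, fixed-length messages of $O(\log\log\log K)$ bits achieve gain $Km+\alpha$ with error $o(1)$, even with departures.*

For the broadcast model, define
$$b(\alpha)=\int_0^1-\log(1-\alpha s)\,ds=\log e+\frac{1-\alpha}{\alpha}\log(1-\alpha),\qquad b(1)=\log e.$$

**Theorem IV.3.** *Fix $\alpha\in(0,1]$. A broadcast of $\lceil Kb(\alpha)+\log K\rceil$ bits achieves gain $Km+\alpha-O(1/K)$ with error $e^{-K}$. With a broadcast of at most $BK$ bits, for fixed $B<b(\alpha)$, the gain is at least $Km+\alpha$ with probability at most $2^{-(b(\alpha)-B-o(1))K}$.*

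The proofs are in the Appendix. Both placement rules also apply to any other centralized scheme, including those with subexponential file size, and they preserve its rate and file size.

### B. Analysis of arbitrary protocols

Given a target gain $Km+\alpha$ with $\alpha>0$, define
$$\gamma=\frac{\alpha}{K+\alpha/m},\qquad \rho=1+\frac{Kp}{Km+\alpha}=\frac1m-\frac{p\gamma}{m^2}.$$
Call a $K$-tuple of caches *good* if $\sum_{j=0}^Ka_j\le\rho$ in every ordering. By Lemma III.1, every tuple that meets the target is good. We assume that good tuples exist, since otherwise the converses are trivial.

Call a sequence *feasible* if it can be completed to a good tuple. Subsequences and reorderings of a feasible sequence are feasible.

The first proposition says that good caches must carry information about one another.

**Proposition IV.4.** *Let $(X_1,\dots,X_K)$ be exchangeable and almost surely good, and put $J_k=I(X_{k+1};X_{\le k})$. For $0\le k<K$,*
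$$e^{-J_k}\le1-k\gamma+O(K^{-1/12}).$$

This is asymptotically tight. Sampling $K'$ slots without replacement gives $e^{-J_k}=1-k/K'$, with $\gamma=1/K'-O(K^{-2})$.

The second proposition says that a mildly selected sample of caches must rule out many further caches. For a feasible $x$ of length less than $K$, let $\mathrm{Bl}(x)$ be the set of caches $y$ such that $(x,y)$ is infeasible. We say that $x$ *blocks* these caches. Adding entries to $x$ can only enlarge $\mathrm{Bl}(x)$.

**Proposition IV.5.** *Fix $\alpha\in(0,1]$ and let $K$ be large. Let $K^{3/4}\le k<K$ and $1\le\Lambda\le\ln K$, and put $\kappa=(k/K)e^{-18\Lambda}/\ln^3K$. For every distribution $\pi$ on caches and $X\sim\pi^k$,*
$$\Pr\big[X\text{ is feasible and }\pi(\mathrm{Bl}(X))<\kappa\big]<e^{-\Lambda k}.$$

Both proofs condition on some of the caches and telescope mutual informations, as in correlation rounding [12]. The form of Proposition IV.4 was suggested by the entropic proofs of Turán's theorem in [13]. The step specific to caching is Lemma A.3. It shows that the rate can fall below that of independent caches only to the extent that the protocol avoids sequences which independent sampling would produce.

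## V. Conclusion

For uncoded placement with a fixed cache fraction and $N\ge K$, hashing anonymous users into a centralized scheme is an asymptotically optimal use of coordination. We obtained the exact tradeoff for an average number of choices and for one broadcast. For an average number of bits a two-bit gap remains, and for fixed-length messages we determined the order. Our proofs do not cover bounded $Km$, where the centralized and decentralized rates can differ by a constant factor.

## Appendix

Throughout, $K$ is sufficiently large.

### A. Three lemmas on feasible sequences

**Lemma A.1.** *Take a feasible sequence of length $k\ge1$. Let $n(\omega)$ be the number of its entries that contain $\omega$, and put $\theta=(n+1)/(k+1)$. Then*
$$\mathbb E_\omega\frac1\theta\le\rho,\qquad \mathbb E_\omega\frac{(\theta-m)^2}{\theta}\le p\Big(\frac1{k+1}-\gamma\Big),\qquad \mathbb E_\omega\Big|\frac nk-m\Big|\le\frac2{\sqrt k}.$$

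*Proof.* Order the sequence uniformly at random. The expected number of $j\in\{0,\dots,k\}$ with $\omega\in A_j$ is $(k+1)/(n+1)$. This gives the first bound. For the second, expand the square and use $\mathbb E_\omega\theta=m+p/(k+1)$. The third follows from the second by Cauchy–Schwarz, since $\theta\le1$ and $|\theta-n/k|\le1/(k+1)$. ∎

Taking $k=K$ shows that $\gamma\le1/(K+1)$. Hence $\alpha=K\gamma+O(1/K)$ and $\rho=1/m-O(1/K)$.

For a sequence of length $j$, define
$$V_j=\sum_{i<j}a_i+\frac{a_j}{m}.$$

**Lemma A.2.** *A feasible sequence of length $j\le K/2$ has $V_j\le\rho+O(K^{-1/2})$.*

*Proof.* Complete it to a good tuple and order the other $K-j$ caches at random. With $\theta$ defined from those caches, we get $\sum_{i<j}a_i+\mathbb E_\omega[\mathbf 1_{A_j}/\theta]\le\rho$. By Cauchy–Schwarz and Lemma A.1,
$$\mathbb E_\omega\Big|\frac1\theta-\frac1m\Big|\le\frac1m\Big(\mathbb E_\omega\frac{(\theta-m)^2}\theta\cdot\mathbb E_\omega\frac1\theta\Big)^{1/2}=O(K^{-1/2}).\qquad∎$$

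Write $\psi_L(q)=\sum_{r=0}^L(1-q)^r$. This function is convex and decreasing on $[0,1]$.

**Lemma A.3.** *Let $1\le L\le K/2$, and let $Y_1,\dots,Y_L$ be i.i.d. caches with law $\nu$. Put $q(\omega)=\Pr[\omega\in Y_1]$, and suppose that $\mathbb E_\omega|q-m|\le\sigma$. Let $\mathcal T$ be any set of feasible sequences, and let $\tau$ be the first $j\ge1$ with $Y_{\le j}\notin\mathcal T$, or $\infty$ if there is none. Then, for some $\eta=O(L^2\sigma+K^{-1/2})$,*
$$\mathbb E_\omega\psi_L(q)-\rho\le\mathbb E\Big[\mathbf 1\{\tau\le L\}\big(p^{\tau-1}\mathbf 1\{Y_{\le\tau}\text{ is infeasible}\}+\eta\big)\Big].$$

*Proof.* Put $\eta_0=L^2\sigma+K^{-1/2}$. The Doob martingale of $\sum_{i=0}^La_i$ is
$$\Phi_j=\sum_{i<j}a_i+\mathbb E_\omega\big[\mathbf 1_{A_j}\psi_{L-j}(q)\big],\qquad \Phi_0=\mathbb E_\omega\psi_L(q).$$
Since $\psi_{L-j}$ is $L^2$-Lipschitz and $\psi_{L-j}(m)\le1/m$, we have $\Phi_j\le V_j+L^2\sigma$.

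Stop at the first time $T\ge0$ at which $T=\tau$ or $\Phi_T\le\rho$. If $\tau>L$, then $Y_{\le L}$ is feasible and $\Phi_L\le\rho$. Thus $T\le L$ always, and $\Phi_0=\mathbb E\Phi_T$. It remains to bound $\Phi_T$ when $\Phi_T>\rho$, in which case $T=\tau$.

If $Y_{\le\tau}$ is feasible, Lemma A.2 gives $\Phi_\tau\le\rho+O(\eta_0)$.

Suppose that it is infeasible. For each $j<\tau$, the prefix $Y_{\le j}$ is feasible and $\Phi_j>\rho$. Together with Lemma A.2, this gives $V_j=1/m+O(\eta_0)$. Now use the identity
$$a_j-pa_{j-1}=m(V_j-V_{j-1}).\tag{1}$$
Summing a geometric series of errors gives $a_{\tau-1}=p^{\tau-1}+O(\eta_0)$. Since $a_\tau\le a_{\tau-1}$, identity (1) also gives $V_\tau\le V_{\tau-1}+a_{\tau-1}$. Hence $\Phi_\tau\le\rho+p^{\tau-1}+O(\eta_0)$. ∎

### B. Proof of Proposition IV.4

Put $\delta=K^{-1/12}$ and $L=\lceil6\ln K/(m\delta)\rceil$. For $\delta K\le i\le(1-\delta)K$, let
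$$q_i(\omega)=\Pr[\omega\in X_{i+1}\mid X_{\le i}].$$
We bound $\mathbb E\psi_L(q_i)$ from both sides, averaging over $X$ and $\omega$. By exchangeability, $J_k$ is nondecreasing in $k$, and
$$I(X_{i+l+1};X_{i+1},\dots,X_{i+l}\mid X_{\le i})=J_{i+l}-J_i.\tag{2}$$

**Step 1: upper bound.** Condition on $X_{\le i}$. Let $P_j$ be the conditional law of the next $j$ caches, and let $\nu=P_1$. The value $q_i(\omega)$ is the conditional mean of the fraction of the last $K-i$ caches that contain $\omega$. By Lemma A.1 and Jensen's inequality, we may take $\sigma=2/\sqrt{\delta K}$.

Apply Lemma A.3 with $\mathcal T$ equal to the union of the supports of $P_1,\dots,P_L$. Then
$$\Pr[\tau\le j]=1-\nu^j(\operatorname{supp}P_j)\le-\ln\nu^j(\operatorname{supp}P_j)\le D(P_j\|\nu^j).$$
By the chain rule and (2), the right side has mean $\sum_{l<j}(J_{i+l}-J_i)$. The weights $p^{j-1}+\eta$ are positive and decreasing in $j$, so summation by parts gives
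$$\mathbb E\psi_L(q_i)-\rho\le\sum_{l=1}^{L-1}(p^l+\eta)(J_{i+l}-J_i).\tag{3}$$
Here $\eta L^2=O(K^{-1/8}\ln^4K)=o(\delta/\ln K)$.

**Step 2: lower bound.** We claim that
$$\mathbb E\psi_L(q_i)-\rho\ge\frac p{m^2}\cdot\frac\gamma{1-i\gamma}-O(\delta/K).\tag{4}$$

First, for every $q\in[0,1]$ and every real $c\le1/(m\delta)$,
$$\psi_L(q)\ge2c-c^2q-K^{-2}.\tag{5}$$
For $q\ge m\delta/2$ this holds because $\psi_L(q)\ge1/q-K^{-2}$ and $1/q\ge2c-c^2q$. For smaller $q$, use $\psi_L(q)\ge\psi_L(m\delta/2)\ge2/(m\delta)-K^{-2}$.

Let $n_i$ count the caches among $X_{\le i}$ that contain $\omega$. Put $\xi=\mathbf 1\{\omega\in X_{i+1}\}$ and $n=n_i+\xi$, and define
$$v=\Big(1-\frac{m(i+1)}{n_i+1}\Big)\mathbf 1\{n_i+1\ge\sqrt i\},\qquad u=\frac{i\gamma}{1-i\gamma},\qquad c=\frac{1+uv}m.$$
Since $v\le1$ and $1+u\le1/\delta$, inequality (5) applies. As $c$ depends only on $(X_{\le i},\omega)$, we may replace $q_i$ by $\xi$ in the mean of $c^2q_i$. Using $\mathbb E\xi=m$, we obtain
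$$\mathbb E\psi_L(q_i)\ge\frac1m-\frac{2u\,\mathbb E[v(\xi-m)]+u^2\,\mathbb E[v^2\xi]}{m^2}-K^{-2}.\tag{6}$$

Put $\theta'=n/(i+1)$ and $\theta=(n+1)/(i+2)$. Exchangeability gives $\mathbb E[\xi\mid n]=\theta'$. When $n<\sqrt i$, we have $(\theta-m)^2/\theta=\Omega(\sqrt i)$. Lemma A.1 therefore gives $\Pr[n<\sqrt i]=O(i^{-3/2})$.

The indicator in $v$ removes only negative values, so Lemma A.1 also gives $\mathbb Ev\ge1-m\rho=p\gamma/m$. On the event $\xi=1$ we have $n_i+1=n$. Since $\mathbb E\theta'=m$,
$$\mathbb E[v\xi]=\mathbb E[\theta'-m;\ n\ge\sqrt i]=\mathbb E[m-\theta';\ n<\sqrt i]\le\Pr[n<\sqrt i].$$
Consequently
$$\mathbb E[v(\xi-m)]\le-p\gamma+O(i^{-3/2}).$$

Next, $1/\theta'\le(1+i^{-1/2})/\theta$ when $n\ge\sqrt i$, and $|\theta-\theta'|\le1/i$ always. Minkowski's inequality and Lemma A.1 give
$$\begin{aligned}\mathbb E[v^2\xi]&=\mathbb E\Big[\frac{(\theta'-m)^2}{\theta'};\ n\ge\sqrt i\Big]\\&\le(1+i^{-1/2})\Big(\sqrt{p(1/i-\gamma)}+\frac{\sqrt\rho}i\Big)^2=p\Big(\frac1i-\gamma\Big)+O(i^{-3/2}).\end{aligned}$$

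Substitute both estimates in (6). Our choice of $u$ makes $2u\gamma-u^2(1/i-\gamma)=u\gamma$, so
$$\mathbb E\psi_L(q_i)-\rho\ge\frac p{m^2}\gamma(1+u)-O\big(\delta^{-2}(\delta K)^{-3/2}\big).$$
This proves (4).

**Step 3: summation.** Put $i_0=\lceil\delta K\rceil$. The proposition is trivial for $k<2i_0$. Otherwise put $i_1=k-i_0$, and sum (3) and (4) over $i_0\le i\le i_1$.

For $l<L$, telescoping gives $\sum_i(J_{i+l}-J_i)\le lJ_k$. Also $\sum_{l\ge1}lp^l=p/m^2$. Therefore
$$\Big(\frac p{m^2}+\eta L^2\Big)J_k\ge\frac p{m^2}S-O(\delta),\qquad\text{where } S=\sum_{i=i_0}^{i_1}\frac\gamma{1-i\gamma}.$$
Since $\gamma\le1/K$, we have $S=O(\ln K)$, and so $J_k\ge S-O(\delta)$. Comparison with an integral gives $S\ge\ln\frac{1-i_0\gamma}{1-i_1\gamma}$. Hence $e^{-J_k}\le1-k\gamma+O(\delta)$. ∎

### C. Proof of Theorem IV.1

**Achievability.** Take $K'=\lceil dK/(d-1)\rceil$. At every join, at least a $1/d$ fraction of the slots is free, so the expected number of draws is at most $d$. Lemma III.2 gives the stated gain.

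If $d=2^B$, group the draws into blocks of $d$. Send the index of the successful block in unary, followed by $B$ bits for the position within it. The expected length is at most $B+(1-e^{-1})^{-1}<B+2$.

**Converse.** All information quantities below are conditional on the public randomness, and $\pi$ may depend on it. Let $H$ be the history before a join, and let $X$ be the new cache. We first show that one distribution $\pi$ satisfies, at every join,
$$\mathbb E\,D(P_{X\mid H}\|\pi)\le\ln d.\tag{7}$$

In the choice model, let $T$ be the number of inspected caches. The event $T\ge j$ is independent of the $j$th cache given $H$. Hence $P_{X\mid H}\le\mathbb E[T\mid H]\,\pi$, and Jensen's inequality gives (7).

In the bit model, let $\phi(s,w)$ be the cache for seed $s$ and message $w$. By Kraft's inequality, some distribution $\pi$ satisfies
$$\pi(x)\ge\mathbb E_s\sum_w2^{-|w|}\mathbf 1\{\phi(s,w)=x\}\quad\text{for all }x.$$
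The log-sum inequality then bounds the left side of (7) by $\ln 2$ times the expected message length.

Now let $K$ users join, and run $K^2$ rounds. In each round a uniformly random user leaves and a new one joins. This is a mixture of admissible schedules. Let $Q_t$ be the law of the caches after $t$ rounds, listed in random order. Put $D_t=D(Q_t\|\pi^K)$, and let $I_t=I(X_K;X_{<K})$ under $Q_t$.

By the chain rule, a departure lowers the divergence from the product measure by at least $I_t$. By (7), a join raises it by at most $\ln d$. Random reordering cannot raise it. Thus
$$D_0\le K\ln d,\qquad 0\le D_{t+1}\le D_t-I_t+\ln d.$$
Some $t$ therefore has $I_t\le(1+1/K)\ln d$.

Put $\alpha=g-Km$, which we may assume is positive. Under $Q_t$, the tuple is good with probability at least $1-\varepsilon$. Conditioning on goodness preserves exchangeability, and revealing its indicator increases mutual information by at most $h(\varepsilon)$. Proposition IV.4 with $k=K-1$ gives
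$$I_t\ge(1-\varepsilon)J^*-h(\varepsilon)$$
for some $J^*\ge0$ with $e^{-J^*}\le1-\alpha+O(K^{-1/12})$.

It follows that $e^{-J^*}\ge d^{-1-\zeta}e^{-2h(\varepsilon)}$, where $\zeta=O(\varepsilon+1/K)$. Since $x^{1+\zeta}\ge x-\zeta$ on $(0,1]$, we conclude that $1-\alpha\ge1/d-O(K^{-1/12}+h(\varepsilon))$. ∎

### D. Proof of Theorem IV.3

Take $K'=\lceil K/\alpha\rceil$. A given message causes no collision with probability
$$\prod_{j<K}(1-j/K')\ge\prod_{j<K}(1-\alpha j/K)\ge2^{-Kb(\alpha)}.$$
There are at least $K2^{Kb(\alpha)}$ messages, and they succeed independently. All of them fail with probability at most $e^{-K}$. Lemma III.2 gives the gain.

For the converse, fix the public randomness. Each fixed message makes the caches i.i.d. with some law $\pi$. Let $G$ be the set of good tuples. If $\pi^K(G)>0$, then $Q=\pi^K(\cdot\mid G)$ is exchangeable, and Proposition IV.4 gives
$$-\ln\pi^K(G)=D(Q\|\pi^K)\ge\sum_{k<K}J_k\ge-\sum_{k<K}\ln\Big(1-\frac{\alpha k}K+O(K^{-1/12})\Big).$$
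The last expression is at least $K(b(\alpha)\ln2-o(1))$. A union bound over the $2^{BK}$ messages finishes the proof. ∎

### E. Proof of Proposition IV.5

Suppose that the event has probability at least $e^{-\Lambda k}$, and let $X$ have law $\pi^k$ conditioned on it. This law is exchangeable, and its divergence from $\pi^k$ is at most $\Lambda k$. Since $\alpha$ is fixed, $1/m-\rho=\Theta(1/K)$. Choose $L=\Theta(\ln K)$ with $p^{L+1}/m\le(1/m-\rho)/2$.

**Step 1: choosing a prefix.** Let $\Delta_i$ be the mean divergence from $\pi$ of the law of $X_{i+1}$ given $X_{\le i}$. The $\Delta_i$ are nondecreasing, and their sum is at most $\Lambda k$. Hence $\Delta_i\le2\Lambda$ for $i\le k/2$. Moreover, $\Delta_{i+l}-\Delta_i$ equals the conditional mutual information in (2).

Choose $i$ uniformly among the multiples of $8L$ with $0\le i\le k/2-8L$. Given $X_{\le i}=x$, let $P$ be the law of the window $Z=(X_{i+1},\dots,X_{i+8L})$, and let $\nu$ be its one-coordinate marginal.

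By telescoping, $D(P\|\nu^{8L})$ has mean $O(\Lambda L^2/k)$. The blocked sets are nested and have measure below $\kappa$, so the measure newly blocked by the window has mean $O(\kappa L/k)$. Three applications of Markov's inequality give $i$ and $x$ for which
$$D(\nu\|\pi)\le8\Lambda,\qquad D(P\|\nu^{8L})=O(\Lambda L^2/k),\tag{8}$$
$$\mathbb E_P\,\pi\big(\mathrm{Bl}(x,Z)\setminus\mathrm{Bl}(x)\big)=O(\kappa L/k).\tag{9}$$
Fix these from now on.

**Step 2: bounding the density.** Let $\mathcal L=\{y:0<\nu(y)\le e^{18\Lambda}\pi(y)\}$. Since $t\ln t\ge-1$, we have $D(\nu\|\pi)\ge18\Lambda\,\nu(\mathcal L^c)-1$. By (8), $\nu(\mathcal L)\ge1/2$.

Put $\mu=\nu(\cdot\mid\mathcal L)$ and $q(\omega)=\mu\{y:\omega\in y\}$. Then $\mu\le2e^{18\Lambda}\pi$. Also $\mu(\mathrm{Bl}(x))=0$, because every cache in the support of $\nu$ extends $x$ feasibly.

The entries of $X_{i+1},\dots,X_k$ that lie in $\mathcal L$ form a feasible sequence of random length $s$, with $\mathbb Es\ge k/4$. The expected number of them that contain $\omega$ is $q(\omega)\,\mathbb Es$. Lemma A.1 therefore gives
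$$\mathbb E_\omega|q-m|\le\frac{2\,\mathbb E\sqrt s}{\mathbb Es}\le\frac4{\sqrt k}.$$

**Step 3: applying Lemma A.3.** *Filter* a window by keeping its first $L$ entries in $\mathcal L$, and declare failure if there are fewer than $L$. Under $\nu^{8L}$, filtering succeeds with probability at least $3/4$. Given success, its output has law $\mu^L$.

For $y\in\mathcal L^j$ with $1\le j\le L$, let $P'(y)$ be the probability under $P$ that filtering succeeds and its output begins with $y$. Define
$$\mathcal T=\{y:P'(y)\ge\tfrac12\mu^{|y|}(y)\}.$$
All members of $\mathcal T$ are feasible. Apply Lemma A.3 to $\mu$ and $\mathcal T$, and put $\beta=\Pr[\tau\le L]$.

Consider the event that filtering succeeds and its output has a prefix outside $\mathcal T$. Under $\nu^{8L}$ it has probability at least $3\beta/4$. Summing over shortest such prefixes shows that under $P$ it has probability at most $\beta/2$. Divergence dominates squared Hellinger distance, so (8) gives $\beta=O(\Lambda L^2/k)$. Therefore
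$$\eta\beta=O(\Lambda L^4k^{-3/2})=o(1/K).$$

By Jensen's inequality, $\mathbb E_\omega\psi_L(q)\ge\psi_L(m)=(1-p^{L+1})/m$. Lemma A.3 and the choice of $L$ now give
$$\Pr[\tau\le L,\ Y_{\le\tau}\text{ is infeasible}]=\Omega(1/K).\tag{10}$$

On the other hand, every single cache in $\mathcal L$ is feasible. The probability in (10) is thus at most
$$\sum_{y\in\mathcal T,\ |y|<L}\mu^{|y|}(y)\,\mu(\mathrm{Bl}(y))\le2\sum_{1\le|y|<L}P'(y)\,\mu(\mathrm{Bl}(y))\le2L\,\mathbb E_P\,\mu(\mathrm{Bl}(x,Z)),$$
where the sums run over feasible $y$. The last step holds because the filtered output is a subsequence of $Z$. By Step 2 and (9), this is
$$O\big(e^{18\Lambda}\kappa L^2/k\big)=O\big(1/(K\ln K)\big),$$
which contradicts (10). ∎

### F. Proof of Theorem IV.2

For achievability, fix $\alpha'\in(\alpha,1)$. Apply Lemma III.3 to $K'=\lceil K/\alpha'\rceil$ slots, with seeds as keys and pointers as messages. With probability $1-o(1)$ no insertion fails, and Lemma III.2 gives the gain.

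The converse uses the layered induction of lower bounds for online allocation [9], [14], [15], with Proposition IV.5 in place of counting occupied bins.

Fix the public randomness and put $\ell=2^B$. Divide the first arrivals into $\ell+1$ phases of $n=\lfloor K/(\ell+1)\rfloor$ users each. Set
$$\beta_r=(\ln K)^{-4(2^r-1)},\qquad\text{so that}\qquad \beta_{r+1}=\beta_r^2/\ln^4K.$$
The bound on $\ell$ ensures that $\beta_r\ge K^{-o(1)}$ for all $r\le\ell$.

We claim that after $r\le\ell$ phases, except with probability $r\exp(-K^{1-o(1)})$, one of the following holds:

- The present caches are infeasible.
- There are a set $I_r$ of $r$ messages and a set $E_r$ of seeds, both determined by the history, such that $E_r$ has probability at least $\beta_r$ and the present caches block $\phi(s,w)$ for all $s\in E_r$ and $w\in I_r$.

The claim is trivial for $r=0$. Suppose that the second alternative holds for some $r<\ell$, and condition on the history. Put $k=\lceil\beta_rn/(4\ell)\rceil=K^{1-o(1)}$.

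By a Chernoff bound, the next phase contains at least $k\ell$ seeds in $E_r$, except with probability $\exp(-K^{1-o(1)})$. Extend the sequence of seeds indefinitely, and consider the first $k\ell$ new seeds in $E_r$. They are i.i.d. with the seed law conditioned on $E_r$. Let $\pi_w$ be the law of $\phi(s,w)$ for such a seed.

Apply Proposition IV.5 with $\Lambda=2+\ln\ell$ to every message $w$ and every $k$-subset of these seeds. The total exceptional probability is at most
$$\ell\binom{k\ell}ke^{-\Lambda k}\le\ell e^{-k}.$$
Outside this exception, whenever such a subset and a message $w$ produce a feasible sequence, it blocks a set of $\pi_w$-measure at least
$$\frac{k}{K(e^2\ell)^{18}\ln^3K}\ge\frac{\beta_r}{\ln^4K}.$$

If the caches are still feasible after the phase, none of these $k\ell$ users received a message in $I_r$. So at least $k$ of them received the same message $w\notin I_r$. Put $I_{r+1}=I_r\cup\{w\}$, and let $E_{r+1}$ consist of the seeds $s\in E_r$ for which $\phi(s,w)$ is now blocked. Its probability is at least $\beta_r^2/\ln^4K=\beta_{r+1}$. This proves the claim.

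After $\ell$ phases, either the caches are infeasible or every cache available to a seed in $E_\ell$ is blocked. In the latter case, the last phase contains such a seed with probability at least $1-e^{-\beta_\ell n}=1-o(1)$. So the final tuple is good with probability $o(1)$, and Lemma III.1 completes the proof. ∎
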